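# A Short Proof of the Variance Bound for Differentially Private Randomized Experiments with Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing the responses in an experiment protects the participants, but makes treatment effect estimates less precise. For their Cluster-DP mechanism, Javanmard, Mirrokni and Pouget-Abadie bounded the added variance by a measure of cluster homogeneity plus an explicit remainder. We give a self-contained proof of this theorem in about a page. The law of total variance, applied to a uniformly chosen unit, expresses the added variance through the variances of two nearby distributions, and it only remains to compare them. The argument also gives a smaller remainder, whose constant is optimal, and a two-sided estimate.

## 1 Introduction

An experimenter who receives only privatized responses needs to know how much precision has been lost. Javanmard et al. (2025), henceforth JMP, study this question for Cluster-DP. With probability $\lambda$, their mechanism replaces a response by a draw from a noisy histogram of the responses in the same cluster and treatment arm. Their key result (JMP, Theorem 3.5) bounds the resulting increase in variance by $(1-\lambda)^{-2}-1$ times a weighted within-cluster variance, plus a remainder caused by the perturbation of the histogram.

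Their proof, the only one we know of, works with the mechanism's transition matrix. It expands a second moment over pairs of units, inverts the matrix by the Sherman–Morrison formula, and splits the resulting quadratic form in two. The pieces are controlled by a moment comparison lemma, a singular value lemma, and a sharpening of a lemma of Esfandiari et al. (2022). A calculation with pairwise assignment probabilities finishes the argument.

**Motivating special case.** Suppose the histogram is not perturbed, and choose a unit uniformly from one arm of one cluster. Its true and privatized responses then have the *same distribution*, with variance $v$, say. Debiasing is an affine map of slope $1/(1-\lambda)$, so the debiased response has variance $v/(1-\lambda)^2$. The choice of the unit accounts for $v$ of this, and the mechanism accounts for the rest, namely $((1-\lambda)^{-2}-1)v$. This is the leading term of the theorem.

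Our proof is this observation together with one estimate: perturbing the histogram moves the distribution of the privatized response only slightly, and hence changes its variance only slightly. We need no quadratic forms, singular values or sums over pairs of units, and we assume no lemma from earlier work.

**Organization of the paper.** Section 2 fixes the setting. Section 3 recalls the mechanism and states the results, and Section 4 examines their sharpness. The whole proof of the variance bound is in Appendices A.1 and A.2.

### 1.1 Related works

We limit the discussion to the work on which the statement and the proof draw.

**Cluster-based label privacy.** The mechanism, the estimator, its unbiasedness and the theorem we reprove are due to JMP, who adapt a mechanism and a matrix-inverse correction of Esfandiari et al. (2022). We keep two of their ideas: separating the randomness of the assignment from that of the mechanism, and comparing the perturbed and empirical histograms in total variation. Our estimate for that distance is the one JMP use, and its coordinatewise clipping step goes back to Esfandiari et al. We prove it in a few lines. JMP also pass through an exact expression for the variance, in matrix form. Our simplification comes from obtaining it directly as a difference of two variances.

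**Randomized response and post-randomization.** Randomized response originates with Warner (1965). Viewing a numerical response as a mixture and debiasing it by an affine map is classical (Greenberg et al., 1971), as is splitting a variance into sampling and randomization parts (Chaudhuri & Mukerjee, 1988). For a uniform replacement distribution, the affine correction is also used in label privacy (Badanidiyuru et al., 2023). The special case above is an instance of *invariant post-randomization* (Gouweleeuw et al., 1998), whose variance inflation under multinomial sampling was studied by Nayak & Adeshiyan (2014). In that language, we treat Cluster-DP as a nearly invariant post-randomization.

## 2 Causal Objective, Privacy Setting, and Non-Private Baseline

**Causal objective.** There are $n$ units with fixed potential outcomes $y_i(0),y_i(1)$ in a set $\mathcal Y\subset\mathbb R$ of finite size $K\ge2$. The target is $\tau=\frac1n\sum_i(y_i(1)-y_i(0))$. Let $\mathsf y$ be the vector listing the elements of $\mathcal Y$, and put
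$$R:=\max\mathcal Y-\min\mathcal Y\le 2\|\mathsf y\|_\infty .$$
We write $V(p)$ for the variance of a distribution $p$ on $\mathcal Y$.

The units are partitioned into clusters $c\in\mathcal C$ of sizes $n_c$. In cluster $c$, a uniformly random set of $n_{1,c}\ge1$ units is treated ($z_i=1$), and the other $n_{0,c}\ge 1$ are controls ($z_i=0$). These counts are fixed in advance. We call $\mathcal O_{a,c}:=\{i\in c: z_i=a\}$ a *cell*, and write $y_i:=y_i(z_i)$ for the realized outcome.

**Privacy setting.** Clusters and assignments are public, while outcomes are sensitive. A trusted curator sees the $y_i$ and releases randomized versions $\tilde y_i$, along with the information needed to debias them.

**The non-private baseline.** With the true outcomes, one would use the stratified difference in means
$$\hat\tau_{\text{No-DP}}:=\sum_{c\in\mathcal C}\frac{n_c}{n}\Bigg(\frac1{n_{1,c}}\sum_{i\in\mathcal O_{1,c}}y_i-\frac1{n_{0,c}}\sum_{i\in\mathcal O_{0,c}}y_i\Bigg).\tag{1}$$
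Throughout, $\sum_{a,c}$ runs over $a\in\{0,1\}$ and $c\in\mathcal C$, and we use the weights
$$\omega_{a,c}:=\frac{n_c^2}{n^2\,n_{a,c}} .$$

## 3 The Cluster-DP Mechanism

The mechanism has parameters $\gamma\in[0,1/K]$, $\sigma\ge0$ and $\lambda\in[0,1)$. (At $\lambda=1$ the estimator below is undefined.) It processes each cell $\mathcal O_{a,c}$ with fresh randomness, as follows. We omit the subscripts $a,c$ when the cell is clear.

1. Form the empirical distribution $\hat p$ of the outcomes in the cell.

2. For $y\in\mathcal Y$, draw independent Laplace variables $w_y$ of scale $\sigma/n_{a,c}$ and set
$$q(y):=\max\{\gamma,\min\{1,\hat p(y)+w_y\}\}.$$

3. With $s:=\sum_y q(y)$, set
$$\tilde q(y):=\begin{cases}q(y)-\dfrac{s-1}{s-K\gamma}\,\big(q(y)-\gamma\big)&\text{if }s>1,\\[2ex] q(y)+\dfrac{1-s}{K-s}\,\big(1-q(y)\big)&\text{if }s\le1.\end{cases}$$

4. Independently for each unit $i$ of the cell, let $\tilde y_i$ be a fresh draw from $\tilde q$ with probability $\lambda$, and let $\tilde y_i=y_i$ otherwise.

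In either case of step 3, the fraction lies in $[0,1]$ and the corrections sum to $1-s$. Thus $\tilde q$ is a distribution with entries in $[\gamma,1]$, and
$$\tilde q\le q\ \text{ in every coordinate,}\qquad\text{or}\qquad \tilde q\ge q\ \text{ in every coordinate.}\tag{2}$$

The privacy guarantee of the mechanism is a separate statement (JMP, Theorem 3.1), which we neither use nor reprove. We note only that changing one outcome moves two coordinates of $\hat p$, so the standard Laplace argument charges $2/\sigma$ for step 2, where JMP write $1/\sigma$. This has no bearing on the variance.

### 3.1 Estimation and variance guarantees

In a given cell, step 4 has transition matrix
$$Q[y',y]:=(1-\lambda)\,\mathbb I(y'=y)+\lambda\tilde q(y').$$
Its eigenvalues are $1$ and $1-\lambda$, so it is invertible. The estimator $\hat\tau_Q$ of JMP is (1) with each $y_i$ replaced by
$$\hat y_i:=(\mathsf y^{\mathsf T}Q^{-1})[\tilde y_i],$$
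where $Q$ is the matrix of the cell containing $i$. The quantity of interest is the *variance gap*
$$G:=\operatorname{Var}(\hat\tau_Q)-\operatorname{Var}(\hat\tau_{\text{No-DP}}).$$
Unconditional moments are taken over both the assignment $\boldsymbol z$ and the mechanism. We first give an exact formula for $G$, proved in Appendix A.1.

**Theorem 3.1.** *Let $r_{a,c}:=(1-\lambda)\hat p_{a,c}+\lambda\tilde q_{a,c}$. Then $\mathbb E[\hat\tau_Q\mid \boldsymbol z]=\hat\tau_{\text{No-DP}}$, and*
$$0\le G=\sum_{a,c}\omega_{a,c}\,\mathbb E\left[\frac{V(r_{a,c})}{(1-\lambda)^2}-V(\hat p_{a,c})\right].\tag{3}$$

The quality of the clustering enters through the following quantity.

**Definition 3.2** (Cluster homogeneity; JMP). For $a\in\{0,1\}$, let $\bar y_c(a)$ be the mean of $y_i(a)$ over cluster $c$, and set
$$S_c^2(a):=\frac1{n_c-1}\sum_{i\in c}\big(y_i(a)-\bar y_c(a)\big)^2,\qquad \phi_a:=\sum_{c\in\mathcal C}\omega_{a,c}\,S_c^2(a).$$

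The perturbation of the histogram enters through
$$\eta(x):=\gamma+\int_\gamma^1e^{-tx/\sigma}\,dt=\gamma+\frac\sigma x\Big(e^{-\gamma x/\sigma}-e^{-x/\sigma}\Big),$$
read as $\gamma$ when $\sigma=0$ and as $1$ when $\sigma=\infty$. The main theorem, proved in Appendix A.2, is the following.

**Theorem 3.3.** *For every clustering and all parameters as above,*
$$0\le G\le\left(\frac1{(1-\lambda)^2}-1\right)(\phi_0+\phi_1)+\sum_{a,c}\frac{n_c^2}{n^2}\,\frac{A_*(n_{a,c})}{n_{a,c}},\qquad A_*(x):=\frac{\lambda KR^2\,\eta(x)}{(1-\lambda)^2}.\tag{4}$$
*Moreover, $A_*(x)\le\frac{2\lambda}3A(x)$, where*
$$A(x):=2K\eta(x)\left[2\|\mathsf y\|_\infty^2+\frac{3\|\mathsf y\|_\infty^2+(\lambda\sqrt K+1)^2+\|\mathsf y\|_2^2\,\big(1-\lambda(K-1)\gamma\big)}{(1-\lambda)^2}\right].$$
*In particular, (4) holds with $A$ in place of $A_*$, which is Theorem 3.5 of JMP.*

**Remark 3.4.** The function $A$ above is the one printed in JMP's theorem. Their appendix uses variants in which the last two terms of the numerator are multiplied rather than added. Each variant is at least $6K\eta(x)\|\mathsf y\|_\infty^2/(1-\lambda)^2$. This is the only property of $A$ we use, so (4) implies those versions too.

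JMP observed in simulations that their bound is tight up to its remainder. The same argument proves a precise form of this (Appendix A.3).

**Corollary 3.5.** *In the setting of Theorem 3.3,*
$$\left|\,G-\left(\frac1{(1-\lambda)^2}-1\right)\sum_{a,c}\omega_{a,c}\Big(1-\frac1{n_{a,c}}\Big)S_c^2(a)\right|\le\sum_{a,c}\omega_{a,c}\,A_*(n_{a,c}).$$

## 4 Worked Examples

Two examples show that neither term of (4) can be multiplied by an absolute constant smaller than one. They are not used in the proofs. Fix $\lambda\in(0,1)$.

**Example 1. (Role of clustering quality)** Take $\gamma=\sigma=0$, so that $A_*=0$, and let every cell have size $N$. Corollary 3.5 gives
$$G=\Big(1-\frac1N\Big)\left(\frac1{(1-\lambda)^2}-1\right)(\phi_0+\phi_1).$$
The first term of (4) is therefore attained up to the factor $1-1/N$.

**Example 2. (Role of truncation)** Let $\mathcal Y$ consist of $0$ and of $K-1$ points in $[1-1/K,1]$, one of which is $1$. Let all potential outcomes be $0$, and take $\sigma=0$ and $\gamma=1/K^2$. Then $R=1$, $\eta=\gamma$ and $\phi_0=\phi_1=0$.

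In every cell, $V(\hat p)=0$ and $\tilde q(y)=\gamma$ for $y\ne0$. So $r$ puts mass $t=\lambda(K-1)\gamma\le 1/K$ on the nonzero points. For independent $Y,Y'\sim r$,
$$V(r)=\tfrac12\,\mathbb E(Y-Y')^2\ge t(1-t)(1-1/K)^2\ge\lambda K\gamma\,(1-1/K)^4 .$$
By (3), $G\ge(1-1/K)^4\sum_{a,c}\omega_{a,c}A_*(n_{a,c})$. The second term of (4) is therefore attained up to a factor tending to one as $K\to\infty$.

## 5 Conclusion

For a uniformly chosen unit of a cell, Cluster-DP nearly preserves the distribution of the response, and debiasing rescales it by $1/(1-\lambda)$. The rescaling produces the homogeneity term of the variance bound, and the small change in distribution produces the remainder. These two facts prove the theorem of JMP in full, with a smaller remainder.

## A Appendix

### A.1 Proof of Theorem 3.1

**• Debiasing is affine.** Fix a cell, let $\mu$ be the mean of $\tilde q$, and put
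$$g(y):=\frac{y-\lambda\mu}{1-\lambda}.$$
Column $y$ of $Q$ is a distribution with mean $(1-\lambda)y+\lambda\mu$, so $g$ has mean $y$ under it. Viewing $g$ as a vector indexed by $\mathcal Y$, this says $g^{\mathsf T}Q=\mathsf y^{\mathsf T}$. Hence $\hat y_i=g(\tilde y_i)$.

**• Conditioning on the assignment and the noise.** Let $\boldsymbol w$ collect all the Laplace variables. Given $(\boldsymbol z,\boldsymbol w)$, the cells and their $\hat p$, $\tilde q$, $g$ are fixed, and the $\hat y_i$ are independent with means $y_i$. Therefore $\mathbb E[\hat\tau_Q\mid\boldsymbol z,\boldsymbol w]=\hat\tau_{\text{No-DP}}$, which implies the first claim. By the law of total variance,
$$G=\mathbb E\operatorname{Var}(\hat\tau_Q\mid\boldsymbol z,\boldsymbol w)=\sum_{a,c}\omega_{a,c}\,\mathbb E\Bigg[\frac1{n_{a,c}}\sum_{i\in\mathcal O_{a,c}}\operatorname{Var}(\hat y_i\mid\boldsymbol z,\boldsymbol w)\Bigg]\ge0.\tag{5}$$

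**• Choosing a random unit.** Keep $(\boldsymbol z,\boldsymbol w)$ fixed and omit it from the notation. Let $I$ be uniform on $\mathcal O_{a,c}$ and independent of step 4. Then $y_I\sim\hat p$ and $\tilde y_I\sim r$. Also $\mathbb E[\hat y_I\mid I]=y_I$, and $\hat y_I=g(\tilde y_I)$ with $g$ of slope $1/(1-\lambda)$. A second use of the law of total variance gives
$$\frac1{n_{a,c}}\sum_{i\in\mathcal O_{a,c}}\operatorname{Var}(\hat y_i)=\mathbb E\operatorname{Var}(\hat y_I\mid I)=\operatorname{Var}(\hat y_I)-\operatorname{Var}(y_I)=\frac{V(r)}{(1-\lambda)^2}-V(\hat p).$$
Substituting in (5) proves (3). ∎

### A.2 Proof of Theorem 3.3

For a fixed pair $(a,c)$, the expectation in (3) equals
$$\left(\frac1{(1-\lambda)^2}-1\right)\mathbb E\,V(\hat p)+\frac{\mathbb E\,[V(r)-V(\hat p)]}{(1-\lambda)^2}.\tag{6}$$
For both terms we use that a variance is at most the mean squared distance to any point.

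**• Bounding the first term.** Each unit of cluster $c$ lies in $\mathcal O_{a,c}$ with probability $n_{a,c}/n_c$, so
$$\mathbb E\,V(\hat p)\le\mathbb E\Bigg[\frac1{n_{a,c}}\sum_{i\in\mathcal O_{a,c}}\big(y_i(a)-\bar y_c(a)\big)^2\Bigg]=\frac1{n_c}\sum_{i\in c}\big(y_i(a)-\bar y_c(a)\big)^2\le S_c^2(a).\tag{7}$$

**• Bounding the second term.** The total variation distance between $\tilde q$ and $\hat p$ has the two expressions
$$d:=\sum_y\big(\tilde q(y)-\hat p(y)\big)_+=\sum_y\big(\hat p(y)-\tilde q(y)\big)_+ .$$
Let $m$ be the mean of $\hat p$. Since $r-\hat p=\lambda(\tilde q-\hat p)$ and $0\le(y-m)^2\le R^2$ on $\mathcal Y$,
$$V(r)-V(\hat p)\le\sum_y(y-m)^2\big(r(y)-\hat p(y)\big)\le\lambda R^2d.\tag{8}$$

By (2), either $\tilde q\le q$ or $\tilde q\ge q$. Using the first expression for $d$ in the former case and the second in the latter, we get
$$d\le\sum_y|q(y)-\hat p(y)|.$$
Each summand is at most $1$. By the definition of $q$,
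$$-|w_y|\le q(y)-\hat p(y)\le\max\{\gamma,|w_y|\},$$
so a summand can exceed a level $t\ge\gamma$ only if $|w_y|>t$. This event has probability $e^{-tn_{a,c}/\sigma}$. Integrating the tails yields
$$\mathbb E\,d\le K\Big(\gamma+\int_\gamma^1e^{-tn_{a,c}/\sigma}\,dt\Big)=K\eta(n_{a,c}).\tag{9}$$

**• Collecting the terms.** By (7)–(9), the quantity (6) is at most
$$\left(\frac1{(1-\lambda)^2}-1\right)S_c^2(a)+A_*(n_{a,c}).$$
Summing with the weights $\omega_{a,c}$ and applying Theorem 3.1 proves (4).

Finally, $\lambda(K-1)\gamma\le1$, so every term in the bracket defining $A$ is nonnegative. Keeping only the term $3\|\mathsf y\|_\infty^2/(1-\lambda)^2$ and using $R\le2\|\mathsf y\|_\infty$, we obtain
$$\frac{2\lambda}3A(x)\ge\frac{4\lambda K\|\mathsf y\|_\infty^2\,\eta(x)}{(1-\lambda)^2}\ge A_*(x).\qquad∎$$

### A.3 Proof of Corollary 3.5

Exchanging the roles of $r$ and $\hat p$ in (8), with $m$ now the mean of $r$, gives $V(\hat p)-V(r)\le\lambda R^2d$. With (8) and (9), this shows that the second term of (6) has absolute value at most $A_*(n_{a,c})$.

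For the first term, recall the standard fact that under simple random sampling without replacement, the sample variance (with divisor $n_{a,c}-1$) is unbiased for $S_c^2(a)$. Thus
$$\mathbb E\,V(\hat p)=\Big(1-\frac1{n_{a,c}}\Big)S_c^2(a),$$
which also holds when $n_{a,c}=1$, since both sides vanish. Summing (6) with the weights $\omega_{a,c}$ completes the proof. ∎
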